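# A SHORT PROOF OF THE CONDITIONAL CENTRAL LIMIT THEOREM FOR BAYESIAN BOOTSTRAPPED U-PROCESSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $\mathcal F$ be a permissible class of symmetric kernels with a square integrable envelope, whose graphs have polynomial discrimination. Zhang's theorem states that, for almost every i.i.d. sample, the Bayesian bootstrapped U-process over $\mathcal F$ converges conditionally to a Gaussian bridge. We give a short proof, valid when the kernels are centered at their U-statistics or at any uniformly strongly consistent estimates of their means. Hoeffding's averaging identity, applied to the weights with the data fixed, gives a scalar moment inequality, and elementary chaining controls the process. No limit theorem, symmetrization or decoupling inequality for U-processes is needed.

*Key words and phrases:* Bayesian bootstrap, chaining, conditional central limit theorem, Hoeffding's average, U-process.

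## 1. Introduction

The limit theory of U-processes was developed by Nolan and Pollard (1987, 1988) and Arcones and Giné (1993). The limits depend on the unknown sampling law, so resampling is needed to use them. The Bayesian bootstrap of Rubin (1981) was justified for empirical processes by Lo (1987) and Praestgaard and Wellner (1993). Arcones and Giné (1994) treated Efron's bootstrap for U-processes. Zhang (2001, Theorem 2.1) gave the almost sure central limit theorem for Bayesian bootstrapped U-processes, which is the subject of this paper. His argument uses a uniform law of large numbers for weighted U-processes, symmetrization, chaining in a metric that depends on the weights, and a comparison with Dirichlet weights.

Later work has widened the scope. Chen and Kato (2020) study a jackknife multiplier bootstrap by means of maximal inequalities for the degenerate components of a U-process. Han (2022) obtains bootstrap limit theorems in probability for degenerate kernels, by comparison with decoupled and symmetrized U-processes. The closest result is that of Davezies, D'Haultfœuille and Guyonvarch (2021). Under a uniform entropy condition, they prove almost sure validity of a bootstrap with products of multinomial weights for exchangeable arrays. Their key tool is a symmetrization lemma derived from a decoupling inequality. These papers cover situations that we do not.

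Our aim is to prove Zhang's theorem without this machinery. Hoeffding (1963) wrote a U-statistic as an average of sums over disjoint blocks. With the data fixed, products of bootstrap weights over disjoint blocks are independent. It follows that every moment norm of the bootstrapped statistic is at most a constant times the empirical $L^2$ norm of its kernel, for every data set. Because the covering numbers are polynomial, one sufficiently high moment controls the whole process. The same identity, with a fixed number of blocks, shows that the empirical norm converges uniformly to the population norm.

The individual devices are known. Hoeffding's average is applied to suprema by Clémençon, Lugosi and Vayatis (2008), to bracketing bounds by Davezies et al. (2021), and to permutation statistics by Kim, Balakrishnan and Wasserman (2022). Chaining with a single moment goes back to Kolmogorov; see Pisier (1983). The uniform law in Lemma 3, and the idea of reducing it to independent blocks, belong to the classical theory; see Arcones and Giné (1993). Lemma 4 adapts the variance calculation of Hoeffding (1948). Our contribution is their combination through the conditional inequality of Lemma 1.

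Section 2 states the theorem and its consequence for Dirichlet U-processes. Section 3 discusses the centering. Section 4 lists the textbook facts that we quote and gives all the proofs.

## 2. Conditional Limits of Bayesian Bootstrapped and Dirichlet U-processes

Let $\mathbf X=(X_1,X_2,\dots)$ be i.i.d. with law $P_0$ on $R^d$. Let $Z_1,Z_2,\dots$ be independent standard exponential variables, independent of $\mathbf X$. Fix $m\ge1$ and put $P=P_0^m$. For $n\ge m$, let $I_m^n$ be the set of $m$-tuples of distinct elements of $\{1,\dots,n\}$. For $I=(i_1,\dots,i_m)$, write $X_I=(X_{i_1},\dots,X_{i_m})$ and $Z_I=Z_{i_1}\cdots Z_{i_m}$. Define

$$
U_nf=\frac1{|I_m^n|}\sum_{I\in I_m^n}f(X_I),\qquad
U_{n,z}f=\frac1{|I_m^n|}\sum_{I\in I_m^n}Z_If(X_I),\qquad
D_{n,z}=\sqrt n\,(U_{n,z}-U_n).
\tag{2.1}
$$

We regard $U_n$ as a probability measure on $R^{md}$. We write $\|f\|_Q=(Qf^2)^{1/2}$ and $f_{(1)}(x)=Ef(x,X_2,\dots,X_m)$.

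Let $\mathcal F$ be a class of symmetric real functions on $R^{md}$. The hypotheses are those of Zhang (2001).

**Condition 1.** $\mathcal F$ is permissible (Pollard (1984, Appendix C)) and has an envelope $F>0$ with $PF^2<\infty$.

**Condition 2.** The graphs $\{(x,t):0\le t\le f(x)\text{ or }f(x)\le t\le0\}$, $f\in\mathcal F$, have polynomial discrimination. That is, the number of subsets they pick out of any $k$ points is bounded by a fixed polynomial in $k$.

Let $\mathcal X$ be the space of bounded functions on $\mathcal F$, with the supremum norm $\|\cdot\|$. Let $C(\mathcal F,P)$ consist of its members that are uniformly continuous for $\|\cdot\|_P$. The symbol $\xrightarrow{d^*}$ means convergence in distribution with $\mathbf X$ held fixed.

The Bayesian bootstrapped U-process is $\{D_{n,z}(f-P_nf):f\in\mathcal F\}$, where $P_nf$ is the empirical mean of the kernel. We allow $P_nf=U_nf$ and, more generally, any numbers $P_nf$ computed from the data such that

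$$
\sup_{f\in\mathcal F}|P_nf-Pf|\to0\quad\text{a.s.}
\tag{2.2}
$$

Lemma 3 shows that $U_nf$ satisfies (2.2) under Conditions 1 and 2.

**Theorem 2.1.** *Assume Conditions 1 and 2. Let $P_nf=U_nf$, or let $P_n$ be any centering that satisfies (2.2). There is a tight, centered Gaussian element $B_P$ of $\mathcal X$, with paths in $C(\mathcal F,P)$ and*

$$
\operatorname{Cov}(B_Pf,B_Pg)=m^2\operatorname{Cov}\big(f_{(1)}(X_1),g_{(1)}(X_1)\big),
\tag{2.3}
$$

*such that, for almost all $\mathbf X$,*

(i) $\{D_{n,z}(f-P_nf):f\in\mathcal F\}\xrightarrow{d^*}B_P$ *in* $\mathcal X$;

(ii) $\sup_{\mathcal F}|D_{n,z}(f-P_nf)|\xrightarrow{d^*}\sup_{\mathcal F}|B_Pf|$.

For the Dirichlet U-process, put $S_n=\sum_{i\le n}Z_i$, $V_i=Z_i/S_n$, $U_{n,v}f=\sum_{I\in I_m^n}V_{i_1}\cdots V_{i_m}f(X_I)$ and $D_{n,v}=\sqrt n(U_{n,v}-U_n)$.

**Corollary 1.** *Under Conditions 1 and 2, for almost all $\mathbf X$, $D_{n,v}\xrightarrow{d^*}B_P$ in $\mathcal X$ and $\sup_{\mathcal F}|D_{n,v}f|\xrightarrow{d^*}\sup_{\mathcal F}|B_Pf|$.*

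**Remark 1.** Our proof also avoids a problem in the original one. Inequality (4.0) of Zhang (2001) bounds the tails of $D_{n,z}$ by those of a version whose terms carry products of $m$ independent signs. This cannot hold as printed for $m\ge2$. At a nonzero constant kernel the signed version has variance $O(n^{1-m})$, whereas $D_{n,z}$ has a nondegenerate normal limit.

## 3. The Choice of Centering

Zhang (2001) describes $P_n$ as the empirical measure of the sample, without specifying how it acts on a function of $m$ variables. His proof uses (2.2). Apart from $U_nf$, the natural interpretation is the V-statistic

$$
\tilde P_nf=n^{-m}\sum_{i_1,\dots,i_m\le n}f(X_{i_1},\dots,X_{i_m}).
$$

The two agree when $m=1$. For $m\ge2$, the V-statistic involves diagonal values of the kernel, which Condition 1 need not control.

**Proposition 1.** *Assume Conditions 1 and 2.*

(i) *If $EF(X_{i_1},\dots,X_{i_m})<\infty$ for all $i_1,\dots,i_m\in\{1,\dots,m\}$, then $\tilde P_n$ satisfies (2.2).*

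(ii) *Without this additional assumption, both conclusions of Theorem 2.1 can fail for $P_n=\tilde P_n$.*

Thus, under Conditions 1 and 2 alone, the theorem must be read with a centering such as $U_nf$. This is a feature of the statement and is not a restriction imposed by our method.

## 4. Proofs of Main Results

Write $E_Z$ for integration over the weights with the data fixed, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. A $u$-net of a class is a subset that comes within distance $u$ of every member. Besides the Lindeberg theorem and basic properties of weak convergence, we quote four facts.

**(F1)** (Pollard (1984, Lemmas II.25 and II.36).) Under Condition 2 there are constants $A_0,W_0\ge1$ with the following property. For every probability measure $Q$ with $QF^2<\infty$ and every $0<u\le1$, the class $\mathcal F$ has a $u\|F\|_Q$-net for $\|\cdot\|_Q$ of size at most $A_0u^{-W_0}$.

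**(F2)** (Pollard (1984, Theorem II.24).) Let $\mathcal G$ be permissible with a $P$-integrable envelope, and let $\hat P_r$ be the empirical measure of $r$ independent draws from $P$. If, at each fixed radius, the logarithm of the $L^1(\hat P_r)$ covering number of $\mathcal G$ is $o_P(r)$, then $\sup_{\mathcal G}|\hat P_rg-Pg|\to0$ a.s. Permissibility makes this supremum measurable after completion.

**(F3)** (Hoeffding (1961).) A U-statistic of i.i.d. observations with a fixed integrable kernel converges a.s. to its mean. Averaging over ordered tuples makes symmetry of the kernel unnecessary.

**(F4)** (The Marcinkiewicz–Zygmund inequality followed by Minkowski's; see Chow and Teicher (1997, Section 10.3).) For $p\ge2$ and independent centered variables $\eta_j$, we have $\|\sum_j\eta_j\|_p\le C_p(\sum_j\|\eta_j\|_p^2)^{1/2}$.

Let $\mathcal H=\{f-g:f,g\in\mathcal F\}$. Taking differences of the nets in (F1), we get constants $A\ge2$ and $W\ge1$ such that, whenever $QF^2<\infty$ and $0<u\le2\|F\|_Q$,

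$$
\mathcal H\text{ has a }u\text{-net for }\|\cdot\|_Q\text{ of size at most }(A\|F\|_Q/u)^W.
\tag{4.1}
$$

From now on, $p=4W$.

For a permutation $\sigma$ of $\{1,\dots,n\}$, let $\sigma_j=(\sigma(jm-m+1),\dots,\sigma(jm))$ be its $j$th block. Write $\operatorname{Av}_\sigma$ for the average over all permutations. When $\sigma$ is uniform, each block is uniform on $I_m^n$. Hence, for any array $(a_I)$ and any integer $1\le r\le n/m$,

$$
\frac1{|I_m^n|}\sum_{I\in I_m^n}a_I=\operatorname{Av}_\sigma\frac1r\sum_{j=1}^ra_{\sigma_j}.
\tag{4.2}
$$

This is Hoeffding's identity. We use it once with $r$ as large as possible and once with $r$ fixed.

**Lemma 1.** *There is a constant $K=K(m,p)$ such that, for all $n\ge m$, all fixed data and every kernel $h$,*

$$
\|D_{n,z}h\|_p\le K\|h\|_{U_n}.
$$

**Proof.** Take $r=\lfloor n/m\rfloor\ge n/(2m)$ and $a_I=(Z_I-1)h(X_I)$ in (4.2). For each $\sigma$, the variables $Z_{\sigma_j}-1$, $j\le r$, are independent and centered. They have a common finite $L^p$ norm $b$. By the triangle inequality, (F4), concavity of the square root, and (4.2) again,

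$$
\|D_{n,z}h\|_p
\le C_pb\sqrt{\frac nr}\,\operatorname{Av}_\sigma\Big(\frac1r\sum_{j=1}^rh(X_{\sigma_j})^2\Big)^{1/2}
\le C_pb\sqrt{2m}\,(U_nh^2)^{1/2}.\qquad\square
$$

**Lemma 2.** *Let $Q$ be a probability measure with $QF^2<\infty$. Let $\{Yh:h\in\mathcal H\}$ be a process with $Y0=0$ and $\|Yh-Yh'\|_p\le L\|h-h'\|_Q$. If $\mathcal G\subset\mathcal H$ is countable and $\|h\|_Q\le\delta$ on $\mathcal G$, where $\delta>0$, then*

$$
E\sup_{h\in\mathcal G}|Yh|\le8L\,(A\|F\|_Q\,\delta)^{1/2}.
$$

**Proof.** We may assume that $\mathcal G$ is finite and $\delta\le2\|F\|_Q$. Put $a=A\|F\|_Q$ and $\delta_j=2^{-j}\delta$. For $h\in\mathcal G$, set $h_0=0$. For $j\ge1$, let $h_j$ be a nearest point to $h$ in a fixed $\delta_j$-net given by (4.1).

As $h$ varies, there are at most $(a/\delta_j)^{2W}$ pairs $(h_{j-1},h_j)$, and each has $\|h_j-h_{j-1}\|_Q\le3\delta_j$. Also $Yh_j\to Yh$ in $L^p$. Since $E\max_{i\le N}|\eta_i|\le N^{1/p}\max_i\|\eta_i\|_p$ and $2W/p=1/2$,

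$$
E\max_{\mathcal G}|Yh|\le\sum_{j\ge1}E\max_{\mathcal G}|Yh_j-Yh_{j-1}|
\le\sum_{j\ge1}(a/\delta_j)^{1/2}\,3L\delta_j\le8L(a\delta)^{1/2}.\qquad\square
$$

**Lemma 3.** *Under Conditions 1 and 2, $\sup_{\mathcal F}|U_nf-Pf|\to0$ and $\sup_{\mathcal H}|U_nh^2-Ph^2|\to0$ a.s.*

**Proof.** Let $\mathcal G$ be either $\mathcal F$ or $\{h^2:h\in\mathcal H\}$. Both classes are permissible, with integrable envelope $\Gamma=F$ or $\Gamma=4F^2$. Let $\hat P_r$ be the empirical measure of the i.i.d. blocks $(X_{jm-m+1},\dots,X_{jm})$, $j\le r$, and put

$$
\Delta_r(X_1,\dots,X_{rm})=\sup_{g\in\mathcal G}|\hat P_rg-Pg|.
$$

By Cauchy–Schwarz, $\hat P_r|f-f'|\le\|f-f'\|_{\hat P_r}$ and $\hat P_r|h^2-h'^2|\le4\|F\|_{\hat P_r}\|h-h'\|_{\hat P_r}$. Since $\|F\|_{\hat P_r}\to\|F\|_P$ a.s., (F1) and (4.1) show that the covering numbers in (F2) stay bounded a.s. Thus $\Delta_r\to0$ a.s. The upper bounds $\hat P_r\Gamma+P\Gamma$ for $\Delta_r$ are uniformly integrable, so $E\Delta_r\to0$.

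Now fix $r$. For $n\ge rm$, (4.2) gives

$$
\sup_{\mathcal G}|U_ng-Pg|\le\operatorname{Av}_\sigma\Delta_r(X_{\sigma(1)},\dots,X_{\sigma(rm)}).
$$

The right side is a single U-statistic of order $rm$ with an integrable kernel. By (F3) it converges a.s. to $E\Delta_r$. Let $r\to\infty$. $\square$

Define the linear process $G_nf=D_{n,z}(f-Pf)$.

**Lemma 4.** *Let $f_1,\dots,f_k$ be symmetric kernels in $L^2(P)$. For almost all $\mathbf X$, the vector $(G_nf_1,\dots,G_nf_k)$ converges conditionally to the centered normal law with covariance (2.3).*

**Proof.** Let $f$ be one of the kernels. Put $h=f-Pf$ and $T_nf=mn^{-1/2}\sum_{i\le n}(Z_i-1)h_{(1)}(X_i)$. By symmetry, we may let $I$ and $J$ range over the $m$-element subsets of $\{1,\dots,n\}$. Then

$$
G_nf-T_nf=\sqrt n\binom nm^{-1}\sum_I\psi_I,\qquad
\psi_I=(Z_I-1)h(X_I)-\sum_{i\in I}(Z_i-1)h_{(1)}(X_i).
$$

Here $E\psi_I^2<\infty$, $E_Z\psi_I=0$, and $E(\psi_I\mid X_i,Z_i)=0$ for $i\in I$. Disjoint sets therefore contribute nothing to the conditional second moment. For $n\ge2m$,

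$$
E_Z(G_nf-T_nf)^2=\sum_{c=1}^m n\,q_{n,c}\,\zeta_{n,c},
\tag{4.3}
$$

where $q_{n,c}=\binom mc\binom{n-m}{m-c}/\binom nm=O(n^{-c})$ is the proportion of pairs $(I,J)$ with $|I\cap J|=c$, and $\zeta_{n,c}$ is the average of $E_Z(\psi_I\psi_J)$ over those pairs.

Each $\zeta_{n,c}$ is a U-statistic in the data, of order $2m-c$, with an integrable kernel. By (F3) it converges a.s. to the finite number $E\psi_I\psi_J$. For $c=1$ this number is zero, as is seen by conditioning on the shared pair $(X_i,Z_i)$. Hence (4.3) tends to zero a.s.

It remains to treat $T_n$. Put $w_i=m\big((f_l)_{(1)}(X_i)-Pf_l\big)_{l\le k}\in R^k$. Almost surely, $n^{-1}\sum_{i\le n}w_iw_i^\tau$ converges to the covariance matrix given by (2.3). This convergence implies $\max_{i\le n}|w_i|^2/n\to0$. For such data, the Lindeberg theorem applies to $(T_nf_l)_{l\le k}=n^{-1/2}\sum_{i\le n}(Z_i-1)w_i$. $\square$

**Proof of Theorem 2.1.** By (F1), $\mathcal F$ is totally bounded for $\|\cdot\|_P$. Choose a countable dense subset $\mathcal F_0$.

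*Step 1: the limit.* Let $B$ be a centered Gaussian process with covariance (2.3) on the linear span of $\mathcal F$. Then $Bf-Bg=B(f-g)$ a.s., and $\|Bh\|_p\le C\|h\|_P$ for a constant $C$. Lemma 2 with $Q=P$ gives

$$
E\sup\{|Bf-Bg|:f,g\in\mathcal F_0,\ \|f-g\|_P\le\delta\}=O(\delta^{1/2}).
$$

The supremum is monotone in $\delta$, so $B$ is a.s. uniformly continuous on $\mathcal F_0$. Its continuous extension $B_P$ is a version of $B$ on $\mathcal F$. It takes values in the complete separable space $C(\mathcal F,P)$, and is therefore a tight Borel element of $\mathcal X$.

*Step 2: convergence of $G_n$.* Outside one null set of samples, $U_nF^2\to PF^2$, (2.2) and the conclusions of Lemma 3 hold, and the conclusion of Lemma 4 holds for every finite subset of $\mathcal F_0$. Fix a sample outside this set.

Now $G_n$ is a polynomial in $Z_1,\dots,Z_n$ with coefficients in $\mathcal X$, so it is Borel measurable. Moreover, $G_nh$ depends linearly on the finite vector $((h(X_I))_I,Ph)$. Any supremum of $|G_nh|$ over a set of kernels thus equals the supremum over a countable subset that does not depend on the weights.

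Put $Q_n=(U_n+P)/2$. For every $h$ in the span of $\mathcal F$, Lemma 1 gives

$$
\|G_nh\|_p\le K\big(\|h\|_{U_n}+|Ph|\big)\le2K\|h\|_{Q_n}.
$$

Given $\delta>0$, choose $\pi:\mathcal F\to\mathcal F_0$ with finite range and $\|f-\pi f\|_P\le\delta$ for all $f$. For large $n$, we have $\|F\|_{Q_n}\le2\|F\|_P$ and, by Lemma 3, $\sup_{\mathcal F}\|f-\pi f\|_{Q_n}\le2\delta$. Lemma 2 with $Q=Q_n$ then yields

$$
\limsup_nE_Z\|G_n-G_n\circ\pi\|\le32K(A\|F\|_P\,\delta)^{1/2}.
\tag{4.4}
$$

Let $\varphi:\mathcal X\to[0,1]$ be 1-Lipschitz. Since $\pi$ has finite range, Lemma 4 gives $E_Z\varphi(G_n\circ\pi)\to E\varphi(B_P\circ\pi)$. Together with (4.4), this gives

$$
\limsup_n|E_Z\varphi(G_n)-E\varphi(B_P)|
\le32K(A\|F\|_P\,\delta)^{1/2}+E\big(1\wedge\|B_P-B_P\circ\pi\|\big).
$$

The right side tends to zero with $\delta$, because $B_P$ has uniformly continuous paths. Bounded Lipschitz functions determine weak convergence, so $G_n\xrightarrow{d^*}B_P$.

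*Step 3: the centering.* By Lemma 1, $E_Z|D_{n,z}1|\le K$. Hence

$$
E_Z\sup_{\mathcal F}|D_{n,z}(f-P_nf)-G_nf|\le K\sup_{\mathcal F}|P_nf-Pf|\to0.
$$

This proves (i). Part (ii) follows from the continuity of the norm on $\mathcal X$. $\square$

**Proof of Corollary 1.** Put $\lambda_n=|I_m^n|/S_n^m$ and $t_n=1-U_{n,v}1$. Since $U_{n,v}=\lambda_nU_{n,z}$,

$$
D_{n,v}f=\lambda_nD_{n,z}(f-U_nf)-\sqrt n\,t_n\,U_nf.
$$

The number $t_n$ is the probability of a tie among $m$ independent draws from $(V_1,\dots,V_n)$, so $0\le t_n\le\binom m2\sum_iV_i^2$. The strong law for the weights gives $n\sum_iV_i^2\to2$ and $\lambda_n\to1$ a.s. Also $\sup_{\mathcal F}|U_nf|\le U_nF$, which is bounded in $n$ for almost all $\mathbf X$. Theorem 2.1 and Slutsky's lemma complete the proof. $\square$

**Proof of Proposition 1.** (i) Separating the tuples with a repeated index gives

$$
\sup_{\mathcal F}|\tilde P_nf-U_nf|\le\big(1-n^{-m}|I_m^n|\big)U_nF+n^{-m}\sum_{I\in\{1,\dots,n\}^m\setminus I_m^n}F(X_I).
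$$

The first term tends to zero a.s. In the second, each of the finitely many patterns of repetition contributes $O(1/n)$ times a U-statistic with an integrable kernel. Apply (F3) and Lemma 3.

(ii) Let $d=1$, $m=2$, and let $P_0$ be uniform on $(0,1)$. Let $\mathcal F$ consist of the single kernel $f$ with $f(x,x)=x^{-3}$ for $x>0$ and $f=0$ elsewhere. Conditions 1 and 2 hold with $F=1+f$. Almost surely the observations are distinct, so

$$
D_{n,z}(f-\tilde P_nf)=-(\tilde P_nf)\,D_{n,z}1.
$$

By the Borel–Cantelli lemma, $\min_{i\le n}X_i\le n^{-3/4}$ for all large $n$ a.s. Hence $\tilde P_nf\ge n^{1/4}$ eventually. On the other hand, $D_{n,z}1$ converges in distribution to $N(0,4)$, by the central limit theorem for U-statistics (Hoeffding (1948)) with kernel $z_1z_2$. The conditional laws are therefore not tight. $\square$
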